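# The worst-case cost of the Elster–Neumaier accuracy bound for deterministic methods

Claude

*Autonomous unpublished manuscript*

ABSTRACT:

Whenever the grid algorithm of Elster and Neumaier leaves a grid of spacing $h$, its best grid point has a reduced gradient of order $\gamma h+\Delta/h$, although the algorithm knows neither the curvature bound $\gamma$ nor the noise level $\Delta$. We show that such a guarantee at the best point is expensive for every deterministic method that does not know $\gamma$. On a box of fixed dimension $n\ge2$ it requires $\Omega(h^{-(n-1)/2})$ evaluations in the worst case, even if there is no noise, derivatives are available, and no grid is used. A new grid algorithm provides it with $O(h^{-n/2-1/4})$ noisy values. This determines the optimal exponent to within $3/4$.

If the guarantee must hold with the curvature near the best point, as it does for the original algorithm, the exact order is $h^{-(n-1)}$. In contrast, $O(h^{-2})$ evaluations suffice if another point may be returned, or if the bound is required only on average over a random stopping time.

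KEY WORDS: bound constrained optimization, noisy functions, grid algorithm, worst-case complexity, unknown curvature.

MSC Classification: 90C56, 90C60

## 1 Introduction

Let $f$ be twice continuously differentiable, let $n\ge2$, and suppose that the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega=[0,1]^n \tag{1}$$

must be treated using values $f^\sigma(x)$ at feasible points, where $|f^\sigma(x)-f(x)|\le\Delta$. Put

$$\gamma=\max_{x\in\Omega}\sum_{i,j}|f''_{ij}(x)|. \tag{2}$$

The *reduced gradient* $g^{red}(x)$ is the gradient $g(x)$ with $g_i$ replaced by zero if $x_i=0$ and $g_i>0$, or if $x_i=1$ and $g_i<0$. A *best point* is an evaluated point with the smallest observed value.

Elster & Neumaier [4] minimize $f$ on nested grids. Building on Glad & Goldstein [5], they prove in their Theorem 2 that the best grid point $z$ satisfies

$$\|g^{red}(z)\|_1\le C\Big(\gamma h+\frac{2\Delta}{h}\Big) \tag{3}$$

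when the grid of spacing $h$ is left. Here $C$ depends only on $n$. A similar noiseless estimate holds for pattern search (Dolan et al. [3]). The bound is attractive because it is independent of the units of $f$, needs no information about $\gamma$ or $\Delta$, and concerns the point that a user would keep. However, the only bound on the work implicit in [4] is the number of grid points. The authors remark that their analysis leaves room for a faster descent phase. We ask how fast any method with this guarantee can be.

A *method* is a deterministic rule that uses the past observations to choose the next point of $\Omega$ or to stop. It may depend on $n$, $C$ and $h$, where $1/h$ is an integer, but not on $\gamma$ or $\Delta$. We call it *$(C,h)$-accurate* if, for all $f$ and $f^\sigma$, it stops with a best point satisfying (3). Its *cost* is the worst-case number of evaluations. The algorithm of [4], started at a grid point and stopped on leaving the $h$-grid, is an example.

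Our main result is that, for $h=10^{-k}$ and $C\ge51n$, the least cost $N$ of a $(C,h)$-accurate method satisfies

$$\Big(\frac{c}{n^3Ch}\Big)^{(n-1)/2}<N\le K_n\,h^{-n(n+1)/(2n+1)}, \tag{4}$$

where $c>0$ is an absolute constant and $K_n$ depends only on $n$. The exponent on the right is smaller than $n/2+1/4$. The lower bound holds for all $C$ and $h$. In particular, no method can combine a constant $C$ polynomial in $n$ with a cost polynomial in $n$ and $1/h$.

Section 2 describes the algorithm behind the upper bound. Section 3 analyzes it and shows that three relaxations of the requirement each reduce the cost to $O(h^{-2})$. Section 4 proves the lower bound. It also shows that the refinement check of [4] forces a cost of order at least $h^{-(n-1)}$, whatever deterministic descent phase is used.

The best earlier upper bound for (3) known to us is $O(h^{-(n-1)})$. It follows from the dissection method of Llewellyn, Tovey & Trick [8] for finding a local minimum on a grid. Our algorithm improves on it for all $n\ge3$.

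Earlier lower bounds for stationary points concern an absolute tolerance $\delta$ with known curvature; see Vavasis [10], Bubeck & Mikulincer [1], Hollender & Zampetakis [6], and the recent preprint [13]. Such bounds cannot exceed the order $\delta^{-2}$ attained by descent methods, including direct search with sufficient decrease (Vicente [11]). The lower bound in (4) exceeds this order for $n\ge6$. The exponent $(n-1)/2$ also occurs in [1, 6], but in upper bounds for known curvature, where the returned point need not be the best one.

The price of unknown parameters has been studied for stochastic convex problems by Carmon & Hinder [2], for classes of trust region methods by Jiang et al. [7], and for convex functions on unbounded domains by Yang & Yang [12]. Those results concern other guarantees.

We borrow several ideas. Starting from a coarse net is due to [10], and alternating nets with descent steps appears in [1]. Narrow channels built in response to the evaluations go back to [8, 10]. The new ingredients are the cautious refinement of the net in Section 2 and the repeated tilting of a tree-shaped channel in Section 4.

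## 2 The algorithm

Let $h=10^{-k}$ with $k\ge1$, and put $M=1/h$. We rescale the box to $Q=[0,M]^n$, so that the grid points are its integer points. Write $F(x)=f(hx)$, $F^\sigma(x)=f^\sigma(hx)$ and $G=\nabla F$. All values are stored. We denote the best point by $z$ and its value by $f^*$; both are updated after every strict improvement.

A *$w$-point* is a grid point whose coordinates are multiples of $w$. To *poll* $x$ means to evaluate at $x$ and at all $x\pm e^i\in Q$. A poll yields the linear model

$$l_x(y)=F^\sigma(x)+\hat g^t(y-x),$$

where $\hat g_i$ is the forward difference, or the backward difference if $x_i=M$.

The algorithm surrounds $z$ by finer and finer nets of $w$-points. Evaluating a finer net directly could produce a new best point at its rim, and the work would be lost. We therefore approach the new net points in unit steps. Before each step, $f^*$ is lowered so far that the models predict no improvement. An improvement that occurs nevertheless is then evidence of enough curvature or noise to justify stopping.

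**Phase I (starting phase):**

STEP 1. Let $w$ be the smallest power of ten with $w\ge M^{n/(2n+1)}$.

STEP 2. Poll all $w$-points and enter Phase II.

**Phase II (planning phase):**

STEP 1. Put $z^0=z$. If $w=10$, stop.

STEP 2. For every $(w/10)$-point $v$ with $\|v-z^0\|_\infty\le nw^2$, round the coordinates of $v$ to nearest multiples of $w$, giving a $w$-point $u$. Join $u$ to $v$ by the path that adjusts coordinates $1,\dots,n$ in turn by unit steps. Place a *probe* at the start of each path and enter Phase III.

**Phase III (probing phase):**

STEP 1. If all probes have reached the ends of their paths, replace $w$ by $w/10$ and enter Phase II.

STEP 2. Let $\lambda$ be the minimum of $l_x(y)$ over all probe positions $x$ and all grid points $y$ with $\|y-x\|_1\le3$. Put $E=f^*-\lambda$.

STEP 3. While $f^*>\lambda$, poll $z$. Stop if such a poll lowers $f^*$ by at most $E/w$.

STEP 4. Advance each unfinished probe by one step and poll its new position. Stop as soon as an evaluation lowers $f^*$. If none does, return to Step 1.

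## 3 Convergence analysis

Put $\epsilon=\Delta+\gamma h^2/2$. Then $|F^\sigma-F|\le\epsilon$. For arguments in $Q$ and $d=\pm e^i$, Taylor's theorem gives

$$|F(x+s)-F(x)-G(x)^ts|\le\epsilon\|s\|_\infty^2,\qquad |F^\sigma(x+d)-F^\sigma(x)-G(x)^td|\le2\epsilon. \tag{5}$$

Hence, for polled $x$ and $y\in Q$,

$$|l_x(y)-F(y)|\le\epsilon+6\epsilon+9\epsilon=16\epsilon\quad\text{if }\|y-x\|_1\le3. \tag{6}$$

For a grid point $x$ and $\eta\ge0$, the definition of the reduced gradient shows that

$$G(x)^td\ge-\eta\ \text{ for all }d=\pm e^i\text{ with }x+d\in Q\quad\Longrightarrow\quad\|g^{red}(hx)\|_1\le n\eta/h. \tag{7}$$

**Proposition 1:** Suppose that a poll of the best point $x$ lowers $f^*$ by $D\ge0$ and ends with the best point $z$. Then $\|g^{red}(hz)\|_1\le n(D+4\epsilon)/h$.

*Proof:* Let $d=\pm e^i$ with $z+d\in Q$. If $x+d\in Q$, then $G(x)^td\ge-D-2\epsilon$ by (5), and $|(G(z)-G(x))^td|\le\gamma h^2\le2\epsilon$. Otherwise $z+d=x$, and (5) gives $G(z)^td\ge D-2\epsilon$. Now apply (7). □

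**Proposition 2:** On entering Phase II, all $w$-points within $\infty$-distance $2nw^2$ of $z^0$ have been polled. Until $w$ changes again,

$$F(y)\ge f^*-w^2\epsilon\quad\text{for all }y\in Q\text{ with }\|y-z^0\|_\infty\le nw^2+w. \tag{8}$$

*Proof:* The first claim holds after Phase I. Each path has at most $nw/2$ steps. Each execution of Step 3 of Phase III makes at most $w$ polls, and each poll moves $z$ by at most one. Step 4 does not move $z$ unless the algorithm stops. Thus $z$ moves by at most $nw^2/2$ before $w$ changes. Since $2n(w/10)^2+nw^2/2\le nw^2$, the claim follows by induction.

For (8), write $y=\sum\theta_ju^j$ as a convex combination of the vertices of a cell of the $w$-net. These vertices have been evaluated. Expansion around $y$ gives

$$f^*-\Delta\le\sum\theta_jF(u^j)\le F(y)+\gamma h^2w^2/2.\qquad\square$$

**Proposition 3:** In Step 2 of Phase III we have $E\le31w\epsilon$.

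*Proof:* Here $w\ge100$. Let $x$ be a probe position and $y$ a grid point with $\|y-x\|_1\le3$. We first find a point $x'$ already visited by this probe such that $s=y-x'$ satisfies

$$\|s\|_\infty\le3,\qquad y':=x'+\frac{w}{30}s\in Q.$$

At most one coordinate $x_i$ is not a multiple of $w/10$. The choice $x'=x$ can fail only if this coordinate is closer than $w/10$ to a bound, and $y_i$ lies between $x_i$ and that bound. In that case the probe started with its $i$-th coordinate on the bound. It has therefore visited the point obtained from $x$ by replacing $x_i$ by $y_i$, and we take this point as $x'$.

Now (8) applies to $y'$, and $F(x')\ge f^*-\epsilon$. Put $\theta=30/w\le1$. Using (5) twice at $x'$, we obtain

$$F(y)\ge(1-\theta)F(x')+\theta F(y')-\theta(w/10)^2\epsilon-9\epsilon\ge f^*-30.3\,w\epsilon-10\epsilon.$$

By (6), $l_x(y)\ge f^*-31w\epsilon$. □

**Theorem 1:** For $h=10^{-k}$, $k\ge1$, the algorithm is $(51n,h)$-accurate. Its cost is at most $K_nh^{-n(n+1)/(2n+1)}$.

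*Proof:* At a stop in Step 3 of Phase III, Propositions 1 and 3 give $\|g^{red}(hz)\|_1\le35n\epsilon/h$.

For the other two stops, let $d=\pm e^i$ with $z+d\in Q$. At a stop in Phase II, (8) gives $F(z+d)\ge f^*-100\epsilon$. At a stop in Step 4, the previous position $x$ of the probe satisfies $\|z-x\|_1\le2$. Hence

$$F(z+d)\ge l_x(z+d)-16\epsilon\ge\lambda-16\epsilon\ge f^*-16\epsilon.$$

In both cases $G(z)^td\ge F(z+d)-F(z)-\epsilon\ge-102\epsilon$. By (7), this proves (3) with $C=51n$.

Phase I makes $(M/w+1)^n$ polls. For each value of $w$ there are at most $(20nw+1)^n$ probes with at most $nw/2$ steps each, and at most $nw^2/2$ further polls. In terms of the initial $w$, the total is $O((M/w)^n+w^{n+1})$ for fixed $n$. The choice of $w$ gives the assertion. □

The proof is unaffected by values stored from coarser grids. Running the algorithm for $k=1,2,\dots$ therefore gives a nested grid method that satisfies (3) at every refinement.

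For comparison, consider *plain descent*. It evaluates at $0,Me^1,\dots,Me^n$, then at a vertex of $Q$ minimizing the affine interpolant $l$ of these values, and then polls the best point repeatedly. Let $D_j$ be the decrease in the $j$-th poll, and put $\Gamma=\gamma+2\Delta$.

**Theorem 2:** Plain descent achieves (3) with $C=n(2n+5)$ in each of the following senses.

(a) After $h^{-2}$ polls, (3) holds at the point that was best just after the poll with the smallest $D_j$.

(b) If the number of polls is drawn uniformly from $\{1,\dots,h^{-2}\}$, then (3) holds in expectation at the final best point.

(c) If a number $\Gamma_0>0$ with $\Gamma_0\le\Gamma\le R\Gamma_0$ is known, one can stop after $O(h^{-2}\log(nR))$ polls with (3) at the best point.

*Proof:* Expansion at $0$ gives $|F^\sigma-l|\le(n+1)\Gamma$ on $Q$, so that $\sum D_j\le2(n+1)\Gamma$. Since $\Gamma h^2\le2\epsilon$, the mean of the first $h^{-2}$ decreases is at most $4(n+1)\epsilon$. Proposition 1 gives (a) and (b).

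For (c), stop when $D_j\le h^2(\Gamma_0+D_1+\dots+D_{j-1})$. The sum in parentheses never exceeds $(2n+3)\Gamma$, so Proposition 1 gives (3). Each earlier poll multiplies this sum by more than $1+h^2$, which bounds the number of polls. □

## 4 Lower bounds

In this section all values are exact, and $f$ is built while the method runs. At every stage, $f$ has a tree-shaped channel with a flat bottom. When the method asks for a value near the bottom, we tilt the bottom so that it drains into a new and deeper tree. The old tree has so many branches that the earlier evaluations cannot block all outlets.

After reflections, the first evaluation point $x^1$ lies in $[0,\frac12]^n$. For an integer $m\ge2$ we put

$$f(x)=-U(4m(x-x^1)).$$

We construct $U$, writing $x$ again for its argument. The feasible box now contains $[0,2m]^n$, the first request is $0$, and large values of $U$ are good. We write $\|\nabla U\|_{red}$ for the 1-norm of the reduced gradient of $-U$.

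Let $\varphi$ be the even $C^2$ function with $\varphi(t)=1$ for $|t|\le\frac18$, $\varphi(t)=0$ for $|t|\ge\frac14$, and $\varphi(t)=10r^3-15r^4+6r^5$ in between, where $r=2-8|t|$. Then $|\varphi'|\ge\varphi(1-\varphi)$, because in the transition zone the left side is $240r^2(1-r)^2$ and the right side is at most $100r^3(1-r)^3$. Put $\psi(t)=1-\varphi(t)-\varphi(t-1)$ on $[0,1]$, and $\psi=0$ elsewhere.

A *piece* is a vertex or a unit edge of $\mathbb Z^n$. The pieces *at* a vertex $v$ are $v$ and its $2n$ edges. We give the pieces the $C^2$ weights

$$\omega_v(x)=\prod_i\varphi(x_i-v_i),\qquad\omega_{[v,v+e^j]}(x)=\psi(x_j-v_j)\prod_{i\ne j}\varphi(x_i-v_i),$$

and put $W_S=\sum_{P\in S}\omega_P$ for a set $S$ of pieces. A subgraph is identified with the set of its vertices and edges.

For each $x$ fix a nearest lattice point $v=v(x)$, and put $y=x-v$. Then $\partial_k^-=-\operatorname{sign}(y_k)\,\partial/\partial x_k$ is the derivative towards $v$ in coordinate $k$. We call coefficients $c_P$ *monotone* if $c_v\ge c_e\ge0$ for all edges $e$ at $v$.

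**Proposition 4:** Near $x$, only pieces at $v$ have nonzero weight. The weights sum to at most one, and $\sum_P|\partial^\alpha\omega_P|$ is bounded by an absolute constant for $|\alpha|\le2$. Moreover, at $x$,

$$\sum_Pc_P\,\partial_k^-\omega_P\ge0\ \text{ for monotone }c,\qquad\sum_k\partial_k^-W_S\ge W_S(1-W_S)\ \text{ for subgraphs }S. \tag{9}$$

*Proof:* Put $p_i=\varphi(y_i)$. Near $x$ we have $\omega_v=\prod p_i$. The edge leaving $v$ in direction $\operatorname{sign}(y_j)e^j$ (either direction if $y_j=0$) has weight $(1-p_j)\prod_{i\ne j}p_i$. All other weights vanish.

These weights are among the $2^n$ products whose $i$-th factor is $p_i$ or $1-p_i$. The products sum to one. The sum of the absolute values of their $\alpha$-th derivatives factorizes, with at most two factors different from one. This proves the first assertions.

Let $X_1,\dots,X_n$ be independent 0-1 variables with means $p_i$. Define $c(X)$ to be $c_v$ if all $X_i=1$, the coefficient of the $j$-th edge above if only $X_j=0$, and zero otherwise. Then $\sum c_P\omega_P=\mathbb E\,c(X)$, and $\partial_k^-$ acts on this expression as $|\varphi'(y_k)|\,\partial/\partial p_k$. For monotone coefficients, $c(X)$ is nondecreasing in $X$. This gives the first inequality.

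The indicator of a subgraph is monotone and takes only the values 0 and 1. For it, the Efron–Stein inequality [9],

$$\operatorname{Var}c(X)\le\sum_k\mathbb E\operatorname{Var}\big(c(X)\mid X_i,\ i\ne k\big),$$

reads $W_S(1-W_S)\le\sum_kp_k(1-p_k)\,\partial W_S/\partial p_k$. Since $p_k(1-p_k)\le|\varphi'(y_k)|$, the second inequality follows. □

**Proposition 5:** Let fewer than $m^{n-1}/(2n)$ vertices of $\Lambda=\{0,\dots,m-1\}^n$ be marked. Let $Y$ be $\Lambda$ or one of its faces $x_1=0$, $x_1=m-1$. Then some tree in $\Lambda$ of diameter at most $2n(m-1)$ avoids all marked vertices and contains more than half of $Y$.

*Proof:* We use the usual canonical paths. Join $q\in Y$ to $u\in\Lambda$ by adjusting coordinates $1,\dots,n$ in turn. For independent uniform $q$ and $u$, the $j$-th leg lies on a line that is uniformly distributed among the $m^{n-1}$ lines in direction $e^j$. So the path meets a marked vertex with probability less than $\frac12$.

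Fix $u$ such that more than half of the paths are unmarked. Their union is a tree, since the next vertex on such a path depends only on the current vertex and $u$. Each path has length at most $n(m-1)$. □

We now describe the construction for a method making at most $N\le m^{n-1}/(6n^2)$ requests. Let $\Lambda_t=\Lambda$ for even $t$ and $\Lambda_t=\Lambda+me^1$ for odd $t$. The $m^{n-1}$ edges joining these two cubes are called *bridges*. A tree in one of the cubes is *large* if its diameter is at most $2n(m-1)$ and it meets more than half of the bridges.

We shall choose large trees $T_s$ in $\Lambda_s$. Some bridge $b_s$ then joins $T_s$ to $T_{s+1}$, and we put $S_s=T_s\cup\{b_s\}$. For $v\in T_s$, consider the path from $v$ through $S_s$ to $T_{s+1}$. Let $d(v)$ be its length and $v^+$ the vertex following $v$. With $\rho=1/(50nm)$, define the *tilt*

$$\ell_P(x)=1-\rho\big(2d(v)+\|x-v^+\|_2^2\big)\qquad\text{for }P=v\text{ and }P=[v,v^+].$$

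If $P$ is a piece at $v(x)$, the expression in parentheses is at most $4nm$, so $0.9\le\ell_P(x)\le1$. If $v=v(x)\in T_s$ and $u\in T_s$ has $u^+=v$, then

$$\ell_v(x)-\ell_{[u,v]}(x)=\rho\big(1+2y^t(v^+-v)\big)\ge0. \tag{10}$$

With $\chi(r)=\max(0,r-\frac12)^3$, define for $S\subseteq S_s$ the *layer*

$$L_s[S]=W_S+\chi(V_S),\qquad V_S=\sum_{P\in S}\omega_P\ell_P.$$

Then $0.9\,W_S\le V_S\le W_S$ and $W_S\le L_s[S]\le\frac98W_S$.

In stage $t$ we use the function $U_t$, where $U_0=W_{T_0}$ and

$$U_t=\sum_{s=0}^{t-2}8^sL_s[S_s^*]+8^{t-1}L_{t-1}[S_{t-1}]+8^tW_{T_t}\qquad(t\ge1). \tag{11}$$

Here $T_0$ is the spanning tree formed by the canonical paths to $0$. The later trees and the sets $S_s^*\subseteq S_s$ are chosen as follows. A request $x$ with $W_{T_t}(x)<\frac12$ is answered using $U_t$. Any other request starts stage $t+1$:

STEP 1. For each point $x'$ requested so far, including $x$, mark $v(x')$ and its $2n$ neighbours.

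STEP 2. Choose a large tree $T_{t+1}$ without marked vertices, and a bridge $b_t$. Proposition 5 applies, since $(2n+1)N<m^{n-1}/(2n)$.

STEP 3. If $t\ge1$, let $S_{t-1}^*$ consist of those pieces of $S_{t-1}$ that are at one of the vertices $v(x')$.

STEP 4. Answer the request using $U_{t+1}$.

The first request starts stage 1, because $W_{T_0}(0)=1$.

**Proposition 6:** Throughout stage $t\ge1$, $U_t$ agrees near every evaluated point with the function used to answer it. All evaluated points satisfy $W_{T_t}<\frac12$, and every best point satisfies $U_t\ge8^{t-1}/2$.

*Proof:* Consider the start of stage $t+1$. No piece of $T_{t+1}$ is at a vertex $v(x')$. The same holds for $b_t$, since it has an unmarked endpoint. So these weights vanish near all points requested so far. Together with the rule for starting a stage, this proves the claim on $W_{T_{t+1}}$.

Near a previously evaluated point we have $V_{S_t}\le W_{T_t}<\frac12$, and hence $L_t[S_t]=W_{T_t}$. Step 3 changes nothing there. Thus $U_{t+1}=U_t$ near that point. Finally, the request $x$ that starts the stage has $U_{t+1}(x)\ge8^tW_{T_t}(x)\ge8^t/2$. □

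**Proposition 7:** Let $t\ge1$. If a feasible point $x$ satisfies $W_{T_t}(x)<\frac12$ and $U_t(x)\ge8^{t-1}/2$, then $\|\nabla U_t(x)\|_{red}\ge8^{t-1}\rho/60$.

*Proof:* Put $U=U_t/8^{t-1}$, $A=W_{T_t}(x)$ and $B=W_{S_{t-1}}(x)$. The tree $T=S_{t-1}\cup T_t$ has weight $A+B$ at $x$. By (11),

$$\tfrac12\le U(x)\le\tfrac9{56}+8(A+B).$$

Hence $A+B\ge\frac1{24}$, and in particular $v=v(x)\in T$.

We first determine which older pieces can be at $v$. All vertices of pieces in $S_s^*$ were marked before $T_{s+2}$ was chosen. So no $S_s^*$ in (11) touches $T_t$, and only $S_{t-2}^*$ can touch $T_{t-1}$. Since $T_{t-2}$ lies in the other cube, the only possibility is the bridge $b_{t-2}$, directed towards $v\in T_{t-1}$. If present, it differs from $b_{t-1}$, which touches $T_t$.

Differentiation of (11) gives

$$\nabla U=\sum_Pc_P\nabla\omega_P+\sum_P\mu_P\omega_P\nabla\ell_P,$$

summed over the pieces at $v$. For $P\in T_t$ we have $c_P=8$ and no tilt term. For a piece in a layer $L_s[S]$,

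$$\mu_P=8^{s-t+1}\chi'(V_S(x)),\qquad c_P=8^{s-t+1}+\mu_P\ell_P(x).$$

Absent pieces have zero coefficients. Since $0\le\chi'(V_S)\le\frac34$, we have $c_P\in[1,\frac74]$ on $S_{t-1}$, and $c_P\le\frac7{32}$ for $b_{t-2}$.

These bounds and (10) show that $c$ stays monotone after subtracting half the indicator of $T$ and half the indicator of $T_t$. By (9), the numbers $I_k=\sum_Pc_P\,\partial_k^-\omega_P$ therefore satisfy

$$I_k\ge0,\qquad2\sum_kI_k\ge A(1-A)+(A+B)(1-A-B). \tag{12}$$

Put $o=v^+-v$ if $v\in T_{t-1}$, and $o=0$ if $v\in T_t$. The tilt of an edge directed towards $v$ has gradient $-2\rho y$. For $v\in T_{t-1}$, the tilt of $v$ and $[v,v^+]$ has gradient $2\rho(o-y)$. Consequently

$$\partial_k^-U=I_k+2\rho\big(\kappa|y_k|-\kappa_0\operatorname{sign}(y_k)\,o_k\big), \tag{13}$$

where $\kappa=\sum\mu_P\omega_P\ge\chi'(V_{S_{t-1}})B$ and $0\le\kappa_0\le\frac34$. Moving any coordinate towards $v$ is feasible. Hence $\|\nabla U\|_{red}\ge\sum_k\max(0,\partial_k^-U)$.

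*Case 1: $B\le\frac34$.* Either $\frac18\le A<\frac12$ or $\frac1{24}\le A+B\le\frac78$. Since $\rho\le\frac1{200}$, (12) gives $\sum I_k\ge\frac{23}{1152}>3\rho$. Summing (13) yields $\sum\partial_k^-U\ge\frac32\rho$.

*Case 2: $B>\frac34$, and some $k$ has $|y_k|\ge\frac18$ and $y_ko_k\le0$.* Here $V_{S_{t-1}}\ge0.675$, so $\kappa\ge3(0.175)^2\cdot\frac34>\frac1{15}$. By (13), $\partial_k^-U\ge\rho/60$.

*Case 3: $B>\frac34$, and there is no such $k$.* If $v$ were in $T_t$, the weight $B$ would come from the bridge, forcing $|y_1|>\frac18$ with $o=0$. So $v\in T_{t-1}$. Near $x$, only $v$ and $[v,v^+]$ have nonzero weight, and these weights sum to one. Thus $U=1+\chi(\ell_v)$ near $x$. The direction $o$ is feasible, and the derivative along it is $2\rho\chi'(\ell_v)(1-y^to)\ge\rho/15$. □

**Theorem 3:** There is an absolute constant $c>0$ with the following property. For every $n\ge2$ and every deterministic method making at most $N$ evaluations, there is an $f\in C^2(\Omega)$ such that, with exact values, every final best point $z$ satisfies

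$$\|g^{red}(z)\|_1>c\,n^{-3}N^{-2/(n-1)}\,\gamma. \tag{14}$$

This remains true if each evaluation also returns the derivatives of $f$. In particular, every $(C,h)$-accurate method has cost greater than $(c/(n^3Ch))^{(n-1)/2}$.

*Proof:* Take $m=\lceil(6n^2N)^{1/(n-1)}\rceil$, so that $2\le m\le48N^{1/(n-1)}$. Run the construction until the method stops, say in stage $t$, and define $f$ from $U_t$. By Proposition 6, the method behaves in the same way on this fixed function. By Propositions 6 and 7,

$$\|g^{red}(z)\|_1\ge4m\cdot8^{t-1}\rho/60=8^{t-1}/(750n).$$

On the support of $\omega_P$, the tilt $\ell_P$ and its partial derivatives of order one and two are at most one in absolute value. By Proposition 4, each second partial derivative of a layer, or of $W_{T_t}$, is bounded by an absolute constant. Hence $\gamma\le Kn^2m^28^t$ with an absolute constant $K$. This proves (14). Comparison with (3) for $\Delta=0$ gives the last assertion. □

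For methods confined to a grid, the delay affects all evaluated points and not only the best one.

**Corollary.** Let a $(C,h)$-accurate method evaluate only at $h$-grid points, and let $N\le(c/(n^3Ch))^{(n-1)/2}$. There is an $f$ with $\gamma\le1$ on which the method makes more than $N$ evaluations, and the first $N$ points all have $\|g^{red}\|_1\ge c'h$. Here $c'>0$ is an absolute constant.

*Proof:* Run the construction for $N$ requests, with all answers multiplied by $\tau>0$. The method cannot stop within these requests, since (14) would contradict (3). There are at most $N$ stages. We can therefore fix $\tau$ in advance so that the resulting function has $\gamma\le\frac12$ and all first partial derivatives at most $c'h$ in absolute value. In the original variables, add to it

$$2c'h\sum_{j=0}^{1/h}\pm(x_1-jh)\,\varphi(x_1/h-j),$$

with the minus sign only for $j=0$. For a small absolute constant $c'$, the sum has $\gamma\le1$. Its values on the grid are unchanged. At grid points we now have $g_1\le-c'h$ if $x_1=0$, and $g_1\ge c'h$ otherwise. □

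Call a $(C,h)$-accurate method *$r$-local* if, for exact values, (3) still holds when the maximum in (2) is taken only over $\|x-z\|_\infty\le rh$. The proof of (3) in [4] uses only points within one grid step of $z$. So that algorithm is 1-local, whatever is done in its starting and descent phases.

**Theorem 4:** Fix $n\ge2$, $r\ge1$ and $C$. Every $r$-local $(C,h)$-accurate method has cost $\Omega(h^{-(n-1)})$. For $C\ge2n$, this order is attained.

*Proof:* We combine the path adversary of [8] with exponentially growing values. Let the method make fewer than $m^{n-1}/(2n)$ requests. Delete from $\Lambda$ the vertices $v(x')$ of the points requested so far. By Proposition 5, one remaining component $H$ contains more than half of $\Lambda$. This component can only shrink.

We maintain a simple path $v^0=0,v^1,\dots,v^J$ of which only the last vertex lies in $H$. Initially $J=0$. If a request shrinks $H$ to $H'$ and $v^J\notin H'$, we append a shortest path within $H$ from $v^J$ to $H'$. Requests are then answered using

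$$U=(W-\tfrac12)V,\qquad W=\sum\omega_P,\qquad V=\sum\omega_P\ell_P.$$

The sums run over $P=v^i$ and $P=[v^i,v^{i+1}]$ with $i<J$, and for these pieces we now take $\ell_P(x)=\exp(2i-\|x-v^{i+1}\|_2^2)$. Appended pieces have all their vertices in the old $H$, so earlier answers remain valid.

Since $U(0)>0$, a best point $z$ has $W(z)>\frac12$. Hence $v(z)=v^i$ for some $i<J$. Put $o=v^{i+1}-v^i$. The computation in (10) shows that the coefficients $\ell_P(z)$, taken as zero for absent pieces, are monotone. As in (13), we obtain at $z$

$$\partial_k^-U\ge V\,\partial_k^-W+(2W-1)\big(V|y_k|-V_0\operatorname{sign}(y_k)\,o_k\big),\qquad0\le V_0\le V.$$

If $W\le0.55$, then (9) gives $\sum\partial_k^-U\ge(0.24-0.1)V$. If $W>0.55$ and some $k$ has $|y_k|\ge\frac18$ and $y_ko_k\le0$, then $\partial_k^-U\ge V/80$. Otherwise $U=\ell_{v^i}/2$ near $z$, and the derivative along $o$ is at least $V/2$. Thus $\|\nabla U(z)\|_{red}\ge V(z)/80$.

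Within $\infty$-distance $\frac18$ of $z$, only pieces at $v^i$ have nonzero weight. There the second derivatives of $U$ are $O(e^{2i})$ for fixed $n$, whereas $V(z)\ge\frac12e^{2i-2-2n}$. In the original variables, the reduced gradient therefore exceeds $c_n/m$ times the curvature within distance $1/(32m)$ of the best point, for some $c_n>0$. The local form of (3) fails if $rh\le1/(32m)$ and $Ch\le c_n/m$. These conditions allow $m$ of order $1/h$, which proves the lower bound.

For the upper bound we use the dissection of [8]. Keep a box of grid points that contains the best point and whose outside neighbours have all been evaluated, starting with the whole grid. Evaluate the middle layer across its longest side. If the best point then lies in this layer, poll it, and stop if there is no improvement. Otherwise continue with the part of the box that contains the best point.

The longest side is at least halved every $n$ cuts, so the cost is $O(h^{-(n-1)})$. Proposition 1 with $D=0$ gives (3) with $C=2n$, and it uses the curvature only within one grid step of $z$. □

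## 5 Conclusions

For deterministic methods that do not know the curvature, the bound (3) at the best point has a worst-case cost whose exponent lies between $n/2-1/2$ and $n/2+1/4$. We have not determined the exact exponent.

No deterministic descent phase can bring the algorithm of Elster and Neumaier below the order $h^{-(n-1)}$. A stopping rule that uses distant points roughly halves this exponent for large $n$, and Theorem 3 shows that little more can be gained.

These are worst-case statements, and they do not conflict with the good numerical results in [4]. The hard functions take values over very many orders of magnitude. By Theorem 2(c), a cost far above $h^{-2}$ is possible only when the scale of the problem is extremely uncertain. Parts (a) and (b) give two inexpensive ways around the lower bound without any knowledge of that scale: report a second point along with the best one, or stop at a random time and accept a bound in expectation.
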